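# Containment Control of Multi-Agent Systems with Power-Series Leaders: A $\sqrt{\ln q/q}$ Law for $PI^\infty$-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $PI^n$-type algorithm drives followers into the convex hull of leaders that move along polynomials of a fixed degree $n$. This paper asks which motions can still be contained when $n$ is infinite. Time is discrete and measurements are free of noise. All followers apply the same linear, possibly time-varying, algorithm to a weighted sum of relative positions, and they do not communicate. Leaders and disturbances are series whose $l$th differences at time zero are $O(\sigma^l)$, and the critical rate is the supremum of the values of $\sigma$ that can be handled. For a family of leader-rooted digraphs, let $q$ be the least degree of a polynomial that annihilates all their normalized follower Laplacians. This polynomial is available to the designer. It is proved that: (1) the critical rate is positive if and only if $q$ is finite; (2) it obeys an explicit upper bound given by the logarithmic capacity of two overlapping disks; (3) it equals $(1+o(1))\sqrt{\ln q/q}$ as $q\to\infty$, wherever the eigenvalues lie; and (4) these statements hold for followers with integral dynamics of any order. The algorithm that attains the law has growing memory and unbounded gains.

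## I. Introduction

In the containment problem of multi-agent systems (MASs), followers use local measurements to enter the convex hull of several leaders. It has been solved for integrator agents [1], [2] and for agents with a common linear model [3]. Cheng, Wang, Ren, Hou and Tan [4] observed that leaders' paths are often planned by polynomial interpolation. Their $PI^n$-type algorithm uses $n$ nested integrals of the relative positions. It contains leaders of degree $n$ and rejects disturbances of degree $n-1$, on every graph in which each follower can be reached from a leader.

The degree in [4] grows with the number of waypoints, so a mission without an end has no natural value of $n$. Chen [5] recently let the controller add integrators online, in continuous time and on undirected graphs, but only up to a prescribed order. Other results measure the cost of a finite-dimensional model. With constant gains, synchronization conditions compare the product of the unstable poles with the spread of the Laplacian spectrum [6], [7]. In online optimization, the best convergence rate of minimal-order methods deteriorates with the order of the model [8]. Periodic gains can stabilize finitely many discrete-time plants at once [9], but each plant again has finite order.

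These results leave a question open. *If the polynomial is replaced by an infinite series and the algorithm may use integrals of all orders, how fast must the coefficients decay, and how does the answer depend on the network?*

The finite-order theory does not suggest the answer. In [4], the conditions on the graph are the same for every $n$, and the number of followers plays no role. For infinite series, the number $q$ of network modes turns out to be decisive. The contributions are as follows.

1. If one algorithm keeps the containment error bounded for all leaders and disturbances of rate below $\sigma$, then $\sigma c(\sigma)^{q-1}\le1$, where $c$ is an explicit function.
2. An algorithm is constructed that attains this bound asymptotically. The critical rate is therefore $(1+o(1))\sqrt{\ln q/q}$, including the constant.
3. The same law holds for high-order followers that measure only relative positions.

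For example, the critical rate of a chain of $N$ followers is asymptotic to $\sqrt{\ln N/N}$. No known network with $N$ followers is asymptotically worse.

Several ingredients come from earlier work. The minimal polynomial is the basis of finite-time consensus [10]. Capacity governs the prediction error of deterministic sequences; see the survey [11]. The upper bound uses the concavity of log-determinants familiar from information theory [12], and one counting argument is standard in least squares [13]. The algorithm stores many numbers in one, in the spirit of Kronecker substitution [14]. To our knowledge, neither the bound in terms of $q$ nor the matching algorithm has appeared before.

Section II formulates the problem. Section III proves the upper bound, and Section IV gives the algorithm and the resulting law. Section V treats high-order followers, and Section VI concludes. Two technical lemmas are proved in the Appendix.

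**Notations.** Sequences are indexed by $k=0,1,\dots$. We write $\mathfrak Ds[k]=s[k+1]-s[k]$, $\mathfrak D^{-1}s[k]=\sum_{l<k}s[l]$ and $\check s[l]=\mathfrak D^ls[0]$. Thus $\check s[l]$ is a linear function of $s[0],\dots,s[l]$, and
$$s[k]=\sum_{l\le k}\binom kl\check s[l].$$
The norm is Euclidean for vectors and for lists of vectors, and is the induced norm for matrices. Also $\|a\|_W=\|W^{1/2}a\|$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

## II. Preliminaries & Problem Formulation

Consider $M$ leaders and $N$ followers on a weighted digraph. The weight $\alpha_{ij}$ is positive if agent $i$ measures $x_j-x_i$ and is zero otherwise. Leaders measure nothing, so the Laplacian has the form $\begin{bmatrix}0&0\\L_1&L_2\end{bmatrix}$. Two assumptions are made throughout.

**(A1)** Every follower can be reached from some leader by a directed path.

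**(A2)** Follower $i$ uses only the signal
$$y_i[k]=\mu_i\sum_j\alpha_{ij}\,(x_j[k]-x_i[k]),$$
where $\mu_i>0$ is a fixed normalizing constant.

In [4], $\mu_i$ is either uniform or equal to $1/(1+d_i)$, where $d_i=\sum_j\alpha_{ij}$. A graph together with its constants $\mu_i$ is called a *network*, and we put $\hat L=\operatorname{diag}(\mu_i)L_2$.

**Lemma 1 ([15]).** *Under (A1), $L_2$ is invertible, and $-L_2^{-1}L_1$ has nonnegative entries and unit row sums.*

The followers obey
$$\mathfrak Dx_i[k]=u_i[k]+\delta_i[k],$$
where $\delta_i$ is a disturbance. A *$PI^\infty$-type algorithm* is a rule
$$u_i[k]=\sum_{l=0}^k\kappa_l[k]\,\mathfrak D^{-l}y_i[k],\tag{1}$$
with real gains shared by all followers. The sum $\mathfrak D^{-l}y_i[k]$ involves only $y_i[0],\dots,y_i[k-l]$, and the last of these has coefficient one. Hence (1) represents every causal linear rule. Equivalently, $v_i:=\mathfrak D^{-1}u_i=\mathcal Fy_i$, where $\mathcal F$ is an arbitrary strictly lower triangular infinite matrix.

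**Definition 1.** For $\sigma>0$, the class $\mathcal S_\sigma$ consists of the sequences $s$ with $\limsup_l\|\check s[l]\|^{1/l}<\sigma$.

This class contains all polynomials and all modes $z^k$ with $|z-1|<\sigma$. It is closely related to power series. If $\|a_n\|\le C\tau^n/n!$ and $s[k]=\sum_na_nk^n$, then $\|\check s[l]\|\le C(\mathrm e^\tau-1)^l$, because the differences of $k^n$ at zero are nonnegative. Conversely, if $\|\check s[l]\|\le C\sigma^l$ with $\sigma<1$, then $\sum_l\binom tl\check s[l]$ is entire and bounded by $C(1-\sigma)^{-|t|}$. For small $\sigma$, the rate is therefore the exponential type of the power series, up to a factor $1+O(\sigma)$.

**Definition 2.** The *containment error* is the sum of the distances from the followers to the convex hull of the leaders. An algorithm *contains $\mathcal S_\sigma$ on a family $\mathbb G$ of networks* if this error tends to zero for every network in $\mathbb G$, all initial positions, and all leaders and disturbances in $\mathcal S_\sigma$. The *critical rate* $\sigma^*(\mathbb G)$ is the supremum of the $\sigma$ for which such an algorithm exists, and is zero if there is none.

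**Definition 3.** Let $\chi$ be the monic polynomial of least degree such that $\chi(\hat L)=0$ for every network in $\mathbb G$. Put $q=\deg\chi$, and $q=\infty$ if no such polynomial exists.

For a single network, $q\le N$. By Lemma 1, $\chi(0)\ne0$.

The spatial coordinates decouple, so positions are taken to be scalar. Let $x_L$ and $x_F$ collect the positions of the leaders and followers. By Lemma 1, the entries of $x^*=-L_2^{-1}L_1x_L$ are convex combinations of the leaders' positions. The error $\varepsilon=x^*-x_F$ satisfies
$$\varepsilon=r-v,\qquad y=\hat L\varepsilon,\qquad r:=x^*-x_F[0]-\mathfrak D^{-1}\delta\in\mathcal S_\sigma.\tag{2}$$
Containment follows if $\varepsilon[k]\to0$.

We use two standard identities. For finitely supported vectors $f_k$ and $Q_k=I+\sum_{l<k}f_lf_l^T$,
$$\frac{\det Q_{k+1}}{\det Q_k}=1+f_k^TQ_k^{-1}f_k=1+\min_b\Big\{\Big\|f_k-\sum_{l<k}b_lf_l\Big\|^2+\sum_{l<k}b_l^2\Big\}.\tag{3}$$

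Define $\phi_k=\big(\binom kl\sigma^l\big)_{l\ge0}$, and let $\pi_k^2$ be the value of (3) for $f_k=\phi_k$. For $0<\sigma<2$, put
$$c(\sigma)=\frac{\nu\sin\omega}{\sin\nu\omega},\qquad\omega=2\arcsin\frac\sigma2,\qquad\nu=\frac{2\pi}{\pi+\omega}.\tag{4}$$
Then $c(\sigma)>1$, and $\ln c(\sigma)=\sigma^2/2+O(\sigma^3)$ as $\sigma\to0$.

**Lemma 2.** *For fixed $\sigma\in(0,2)$, $\ln\pi_k=k\ln c(\sigma)+o(k)$.*

The proof is in the Appendix.

## III. A Limit on Containment Control

**Theorem 1.** *Suppose that an algorithm (1) keeps the containment error bounded for every network in $\mathbb G$, all initial positions, and all leaders and disturbances in $\mathcal S_\sigma$. Then $q<\infty$, $\sigma\le1$, and*
$$\sigma\,c(\sigma)^{q-1}\le1.\tag{5}$$

*Proof.* If $q$ is finite, some finite subfamily has the same $q$. If $q$ is infinite, finite subfamilies have arbitrarily large $q$. A finite subfamily can be regarded as one network with block diagonal $\hat L$. Since $c$ is continuous and exceeds one, it suffices to prove (5) for one network and for each rate strictly below $\min\{\sigma,2\}$. We call this smaller rate $\sigma$ from now on.

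Let $\Phi$ be the lower triangular matrix with rows $\phi_k^T$. For every $\theta\in\ell^2$, the sequence $\Phi\theta$ is admissible. Keep all leaders at the origin, so that the containment error is $\sum_i|\varepsilon_i|$. By the choice of $x_F[0]$ and $\delta$, any one component of $r$ can be made equal to $\Phi\theta$ while the others vanish.

Let $G(s)=(I+s\hat L)^{-1}$, regarded as a formal power series. By (2), the resulting errors are $G_{ii'}(\mathcal F)\Phi\theta$. The uniform boundedness principle shows that the rows of each $G_{ii'}(\mathcal F)\Phi$ have bounded $\ell^2$ norms.

Put $\chi^*(s)=(-s)^q\chi(-1/s)$. Since $\chi(\hat L)=0$, the product $\chi^*(s)G(s)$ is a polynomial of degree less than $q$. The powers of $\hat L$ span a space of dimension $q$, so the entries of $G$ span a space of dimension $q$ too. This space must be $\{g/\chi^*:\deg g<q\}$. Define
$$\Gamma=I+\mathcal F,\qquad X_j=\Gamma^j\chi^*(\mathcal F)^{-1}\Phi.$$
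It follows that $X_0,\dots,X_{q-1}$ have bounded rows. Moreover, $\Phi=\chi^*(\mathcal F)X_0$ is a fixed linear combination of $X_0,\dots,X_q$.

Now truncate all these lower triangular matrices to size $K\times K$, and put $B_d=\sum_{j<d}X_jX_j^T$. The row bounds give $B_q\le\gamma I$ with $\gamma=CK$. The matrices $\Gamma$ and $\chi^*(\mathcal F)$ have unit diagonals, so
$$\det B_1=(\det\Phi)^2=\sigma^{K(K-1)},\qquad\det B_q\le\gamma^K.\tag{6}$$

For $1\le d<q$, let
$$B'=\Gamma^{q-d}B_d(\Gamma^{q-d})^T=\sum_{j=q-d}^{q-1}X_jX_j^T.$$
Then $0<B'\le\gamma I$. Since $\det\Gamma=1$,
$$\frac{\det B_{d+1}}{\det B_d}=\frac{\det(B'+X_qX_q^T)}{\det B'}\ge\det\big(I+\gamma^{-1}X_qX_q^T\big).\tag{7}$$

The Cauchy–Schwarz inequality gives $\Phi\Phi^T\le C(B_q+X_qX_q^T)$. Therefore
$$I+\Phi\Phi^T\le(1+C\gamma)\big(I+\gamma^{-1}X_qX_q^T\big).$$
By (3) and Lemma 2,
$$\ln\det(I+\Phi\Phi^T)=\sum_{k<K}\ln\pi_k^2=K^2\ln c(\sigma)+o(K^2).$$
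Hence the logarithm of (7) is at least $K^2\ln c(\sigma)-o(K^2)$. Summing over $d$ and using (6),
$$K\ln\gamma-K(K-1)\ln\sigma\ge(q-1)K^2\ln c(\sigma)-o(K^2).$$
Dividing by $K^2$ and letting $K\to\infty$ proves (5). ∎

**Remark 1.** Disturbances are used only to excite every mode. Without them, let all leaders follow the same trajectory $\Phi\theta$ and let $x_F[0]=0$. The proof then applies to the entries of $G(s)\mathbf 1$. It gives (5) with $q$ replaced by the least degree $q_0$ of a nonzero polynomial $g$ such that $g(\hat L)\mathbf 1=0$ throughout $\mathbb G$.

**Remark 2.** Constant gains cannot contain any $\mathcal S_\sigma$. In the setting of Remark 1, they multiply the generating function of the leaders' trajectory by a series $S(\zeta)$ to give that of one follower's error, and $S(0)=1$. Bounded error for a constant trajectory makes $S$ analytic in the unit disk. Bounded error for $z^k$, with $1<z<1+\sigma$, forces $S(1/z)=0$. Thus $S\equiv0$, a contradiction.

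## IV. Containment Control Near the Limit

**Theorem 2.** *For each $\eta\in(0,1/8)$ there is $\sigma_0(\eta)>0$ with the following property. If $q<\infty$, $\sigma\le\sigma_0(\eta)$, and*
$$q\ln c(\sigma)\le(1-7\eta)\ln(1/\sigma),\tag{8}$$
*then some algorithm (1) contains $\mathcal S_\sigma$ on $\mathbb G$. Its gains depend only on $\sigma$, $\eta$ and $\chi$.*

The followers observe $\hat L\varepsilon$, but they need $\varepsilon$. They can apply $\hat L$ to a vector by making small movements and observing the result. Since $\hat L^{-1}$ is a polynomial in $\hat L$, about $q$ such multiplications invert it.

By time $K$, on the order of $\sigma K$ coefficients of $r$ matter. Treating them one at a time would require $\sigma=O(1/q)$. The algorithm below makes each multiplication extremely accurate and uses this accuracy to treat many coefficients in one inversion.

### A. Form of the Algorithm

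Put $\Lambda=\ln(1/\sigma)$, $R=\Lambda^2$ and $A=\mathrm e^3R$. Choose $\sigma_0(\eta)<1$ so that $\sigma\le\sigma_0(\eta)$ implies
$$\mathrm e^6R\le\sigma^{-\eta},\qquad16/\Lambda+51\sigma\le\eta^2,\qquad32\sigma R\le\eta.\tag{9}$$

Let $K_j=\lceil(1+\eta)^j\rceil$ and $n_j=\lceil8\sigma K_{j+1}\rceil$. *Epoch $j$* is the interval $K_j\le k<K_{j+1}$. When discussing it, we abbreviate
$$K=K_j,\qquad n=n_{j+1},\qquad\Delta=\sigma^{(1-\eta)K}.$$
For large $j$, we have $K_{j+2}\le2K$ and $n\le17\sigma K$.

Write $\check r[l]=\sigma^l\theta[l]$. Then $\theta$ is a square-summable list of vectors in $\mathbb R^N$, and $r[k]=\phi_k^T\theta$. Matrices other than $\hat L$ act on the index of such a list. Let $\Pi_n$ keep the first $n$ entries, and put $W_j=I+\sum_{k<K_{j+1}}\phi_k\phi_k^T$. For $k<K_{j+1}$ and $l\ge n_j$, we have $\binom kl\sigma^l\le(\mathrm e\sigma k/l)^l\le2^{-l}$. Thus
$$\|(I-\Pi_{n_j})\phi_k\|\le2^{1-n_j}\qquad(k<K_{j+1}).\tag{10}$$

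Call a vector *available at time $k$* if it is a linear combination of $y[0],\dots,y[k-1]$ whose scalar coefficients depend only on $\sigma,\eta,\chi$. Each follower can compute its own component of such a vector. An algorithm (1) is specified by making $v[k]$ available at time $k$.

We take $v[0]=0$ and, in epoch $j$,
$$v[k]=\phi_k^T\hat\theta_j+\sum_{k/R<l\le k}\binom klw[l].\tag{11}$$
The *estimate* $\hat\theta_j$ is supported on the first $n_j$ entries and is available at time $K_j$. The *probe* $w[l]$ is available at time $l$. Initially $\hat\theta_0=0$ and $w[0]=0$.

For the analysis only, define the finite number
$$Z_j=\max\Big\{\|\theta\|,\ \max_{i\le j}\|\Pi_{n_i}\theta-\hat\theta_i\|_{W_i},\ \max_{l<K_j}(\mathrm e^2R)^l\|w[l]\|\Big\}.\tag{12}$$
In the error estimates, the meaning of "large $j$" may depend on the network. The algorithm does not.

### B. Multiplication by the Network Matrix

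Let $\xi$ list the entries $\hat\theta_j[l]$, $l<n_j$, of all the estimates, together with all the probes. Equation (11) can be written as
$$v[k]=\sum_{l\le k}\binom klw[l]+\psi_k^T\xi,\qquad\psi_k^T\xi=\phi_k^T\hat\theta_j-\sum_{l\le k/R}\binom klw[l],$$
with $\psi_0=0$. The vectors $\psi_k$ are known in advance. Their entries are at most $2^k$ in modulus, so those of $\check\psi_k=\mathfrak D^k\psi_0$ are at most $3^k$. Taking differences in (2) gives
$$\check y[k]=\hat L\big(\sigma^k\theta[k]-w[k]-\check\psi_k^T\xi\big).\tag{13}$$

Let $D_k$ be the number of entries of $\xi$ involved in $\psi_0,\dots,\psi_k$. For large $k$ in epoch $j$, (9) gives
$$D_k\le\frac kR+1+\sum_{i\le j}n_i\le\frac kR+\frac{16\sigma k}\eta+O(\ln k)\le\frac{2k}R.\tag{14}$$
Each of these entries has norm at most $2Z_j$, because $W_i\ge I$ and $k/R<K$.

The last term of (13) is removed by reserving a set $J$ of *training times*. It is defined recursively. Let
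$$\varrho_k^2=\min_b\Big\{\Big\|\check\psi_k-\sum_{l\in J,\,l<k}b_l\check\psi_l\Big\|^2+\sum_{l\in J,\,l<k}\sigma^{2l}b_l^2\Big\},$$
let $(b_{kl})_l$ be the minimizer, and put $k$ in $J$ if $\varrho_k>(\mathrm e\sigma)^k$. All other times are *free*. Probes are zero at training times and at unused free times.

At a free time $k$, an available vector $a$ is multiplied by setting $w[k]=A^{-k}a$ and reading
$$\operatorname{Mult}(a)=A^k\Big(\sum_{l\in J,\,l<k}b_{kl}\check y[l]-\check y[k]\Big).$$
The result is available at time $k+1$.

**Lemma 3.** *For large $j$, epoch $j$ has at most $16K/\Lambda$ training times. At each of its free times,*
$$\|\operatorname{Mult}(a)-\hat La\|\le\mathrm e^{-K}\Delta Z_j.$$

*Proof.* Apply (3) to the vectors $\sigma^{-k}\check\psi_k$ with $k\in J$ and $k<K_{j+1}$. Each one multiplies the determinant by $1+\sigma^{-2k}\varrho_k^2>\mathrm e^{2k}$.

By (14), these vectors involve at most $4K/R$ coordinates. Their entries are at most $(3/\sigma)^{2K}$, so the eigenvalues of the final matrix are at most $\mathrm e^{8K\Lambda}$ for large $j$. The logarithm of its determinant is therefore at most $32K^2/\Lambda$. Each training time in epoch $j$ contributes at least $2K$, which proves the count.

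At a free time, (13) gives
$$\operatorname{Mult}(a)-\hat La=A^k\hat L\Big[\Big(\check\psi_k-\sum_lb_{kl}\check\psi_l\Big)^T\xi+\sum_lb_{kl}\sigma^l\theta[l]-\sigma^k\theta[k]\Big].$$
By the Cauchy–Schwarz inequality and $\varrho_k\le(\mathrm e\sigma)^k$, the norm is at most $C\sqrt k\,(\mathrm eA\sigma)^kZ_j$. By (9), $\mathrm eA\sigma\le\mathrm e^{-2}\sigma^{1-\eta}$. The claim follows because $k\ge K$. ∎

The next lemma, proved in the Appendix, inverts $\hat L$ on $h$ vectors with about $2h+q$ multiplications instead of $hq$.

**Lemma 4.** *For each network in $\mathbb G$ there is a constant $C_0\ge2$ with the following property. Let $\|a_s\|\le Z$ and $P_s\ge C_0$ for $s=1,\dots,h$, and suppose that $C_0^h\Delta P_1\cdots P_h\le1$. Suppose that the vectors $\hat La_s$ are given with errors at most $\Delta Z$, and that each multiplication by $\hat L$ has error at most $\Delta Z$. Then a linear procedure with $2h+q-3$ multiplications returns vectors $\hat a_s$ such that*
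$$\|\hat a_s-a_s\|\le C_0Z/P_s.$$
*The procedure depends only on $\chi$ and the $P_s$. Every vector that it multiplies has norm at most $C_0^hZ$.*

### C. Update of the Estimate

In epoch $j$, let $\bar W_j$ and $\bar W_{j+1}$ be the leading $n\times n$ blocks of $W_j$ and $W_{j+1}$. Simultaneous diagonalization gives a matrix $T$ and numbers $\gamma_s\ge1$ such that
$$\bar W_j=T^TT,\qquad\bar W_{j+1}=T^T\operatorname{diag}(\gamma_s^2)\,T.$$
Since $\bar W_j\ge I$ and $\|\phi_k\|\le(1+\sigma)^k$, for large $j$ we have
$$\|T\|\le\mathrm e^{3\sigma K},\qquad\gamma_s\le\mathrm e^{3\sigma K}.\tag{15}$$

Put $P_s=\gamma_s\exp(K^{2/3})$. Divide the indices $s=1,\dots,n$ greedily into consecutive *packs*, subject to the condition that in each pack
$$\prod_sP_s\le\sigma^{-(1-2\eta)K}.\tag{16}$$
A pack has at most $\Lambda K^{1/3}$ members.

The unknown vectors to be estimated are the entries $a_s$ of
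$$a=T(\Pi_n\theta-\hat\theta_j).$$
The free times of the epoch are used as follows.

**Step 1.** For $l<n$, compute
$$\sigma^{-l}\Big(\check y[l]+\operatorname{Mult}\big(\check v[l]-\sigma^l\hat\theta_j[l]\big)\Big).$$
By (2), this equals $\hat L(\theta[l]-\hat\theta_j[l])$ apart from the multiplication error. Apply $T$ to this list to obtain approximations of the vectors $\hat La_s$.

**Step 2.** Apply the procedure of Lemma 4 to each pack to obtain $\hat a$.

**Step 3.** Set $\hat\theta_{j+1}=\hat\theta_j+T^{-1}\hat a$.

The epoch is *skipped* if $n>K$, if some $P_s$ alone violates (16), or if there are too few free times. In that case its probes are zero and $\hat\theta_{j+1}=\hat\theta_j$. Whether an epoch is skipped depends only on $\sigma,\eta,q$.

*Proof of Theorem 2.* First, we show that only finitely many epochs are skipped. Truncating the vectors $\phi_k$ can only decrease the minimum in (3). Lemma 2 therefore gives
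$$\sum_s\ln\gamma_s=\frac12\ln\frac{\det\bar W_{j+1}}{\det\bar W_j}\le\sum_{k=K_{j+1}}^{K_{j+2}-1}\ln\pi_k\le\eta(1+\eta)^3K^2\ln c(\sigma)+o(K^2).$$
The same bound holds for $\sum_s\ln P_s$, because $nK^{2/3}=o(K^2)$.

By (9) and (15), $\ln P_s\le4\sigma K\le\eta\Lambda K$ for large $j$. Every pack but the last thus has $\sum\ln P_s\ge(1-3\eta)\Lambda K$. Steps 1 and 2 use at most $3n$ multiplications plus $q$ for each pack. By (8), the total is at most
$$51\sigma K+\frac{(1+\eta)^3(1-7\eta)}{1-3\eta}\,\eta K+o(K).\tag{17}$$
The fraction in (17) is strictly less than $1-\eta$. By Lemma 3 and (9), the number of free times is at least
$$\eta K-16K/\Lambda-O(1)\ge51\sigma K+(1-\eta)\eta K-O(1).$$
For large $j$, this exceeds (17) by a positive multiple of $K$.

Next, we show that $Z_{j+1}=Z_j$ for large $j$. By (10) and (12),
$$\|a\|=\|\Pi_n\theta-\hat\theta_j\|_{W_j}\le Z_j+\|(\Pi_n-\Pi_{n_j})\theta\|_{W_j}\le3Z_j.$$
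By Lemma 3, (9) and (15), Step 1 produces each $\hat La_s$ with error at most
$$\sqrt n\,\sigma^{-n}\|T\|\,\mathrm e^{-K}\Delta Z_j\le\Delta Z_j.$$
For a pack of size $h$, (16) gives
$$C_0^h\Delta\prod_sP_s\le C_0^{\Lambda K^{1/3}}\sigma^{\eta K}\le1,$$
and $P_s\ge C_0$ for large $j$. Lemma 4 therefore applies with $Z=3Z_j$. It yields
$$\|\Pi_n\theta-\hat\theta_{j+1}\|_{W_{j+1}}^2=\sum_s\gamma_s^2\|a_s-\hat a_s\|^2\le9C_0^2\,n\exp(-2K^{2/3})\,Z_j^2.\tag{18}$$
For large $j$, this is at most $Z_j^2$.

It remains to bound the new probes. For $k<K$, (11) gives $\|v[k]\|\le3\cdot2^kZ_j$. The vectors multiplied in Step 1 thus have norm at most $(3^n+2)Z_j$. Those in Step 2 have norm at most $3C_0^{\Lambda K^{1/3}}Z_j$. Both bounds are below $\mathrm e^KZ_j$ for large $j$. Hence, in epoch $j$,
$$(\mathrm e^2R)^k\|w[k]\|\le\mathrm e^{K-k}Z_j\le Z_j.$$
This proves that $Z_j$ is eventually constant. Call its final value $Z_\infty$.

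Finally, in epoch $j$,
$$\varepsilon[k]=\phi_k^T(\Pi_{n_j}\theta-\hat\theta_j)+\phi_k^T(I-\Pi_{n_j})\theta-\sum_{k/R<l\le k}\binom klw[l].$$
The first term has norm at most $\|\Pi_{n_j}\theta-\hat\theta_j\|_{W_j}$, which tends to zero by (18). The second tends to zero by (10). In the third, $\binom kl\le(\mathrm eR)^l$, so its norm is at most $Z_\infty\sum_{l>k/R}\mathrm e^{-l}$. Thus $\varepsilon[k]\to0$. ∎

### D. The Critical Rate

**Theorem 3.** *Under (A1) and (A2), $\sigma^*(\mathbb G)>0$ if and only if $q<\infty$. If $q=1$, then $\sigma^*(\mathbb G)=1$. As $q\to\infty$,*
$$\sigma^*(\mathbb G)=(1+o(1))\sqrt{\frac{\ln q}q},\tag{19}$$
*uniformly over all families with the given value of $q$.*

*Proof.* For finite $q$, condition (8) holds for all small $\sigma$. For infinite $q$, Theorem 1 gives $\sigma^*=0$.

If $q=1$, then $\hat L=\lambda I$. The map $r\mapsto\check r$ is lower triangular with unit diagonal, so it equals $(I+\lambda\mathcal F)^{-1}$ for some strictly lower triangular $\mathcal F$. With this algorithm, $\varepsilon[k]=\check r[k]$, which tends to zero on $\mathcal S_1$. Theorem 1 excludes larger rates.

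Now let $\sigma^2=t\ln q/q$ with fixed $t>0$. Since $\ln c(\sigma)\sim\sigma^2/2$,
$$\frac{q\ln c(\sigma)}{\ln(1/\sigma)}\to t\qquad(q\to\infty).$$
If $t>1$, then (5) fails for large $q$. If $t<1$, choose $\eta\in(0,1/8)$ with $t<1-7\eta$. Theorem 2 then applies for large $q$. In both cases, how large $q$ must be depends only on $t$. ∎

**Example.** Consider a chain of $N$ followers behind one leader, with unit weights and the normalization of [4]. Then $2\hat L-I$ is the negative of the shift matrix, and $q=q_0=N$. By Remark 1, the law (19) holds with or without disturbances. For $N=1$ the critical rate is $1$. Evaluating (5) shows that it is below $0.83$ for $N=2$ and below $0.2$ for $N=100$.

The law also covers families with unknown weights. Take $\mu_i=1/d_i$, and let $\mathbb G$ consist of all acyclic networks whose directed paths have at most $q$ edges. Then $\chi(\lambda)=(\lambda-1)^q$. One algorithm attains (19) on all these networks, whatever their sizes and weights.

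**Remark 3.** Theorem 2 establishes what is possible, and is not meant as a practical design. The algorithm has growing memory and amplifies its measurements exponentially, so no robustness to noise is claimed. Exact spectral information cannot be dispensed with: if an eigenvalue of $\hat L$ takes infinitely many values over $\mathbb G$, then $q=\infty$ and $\sigma^*=0$.

## V. Extensions to Followers with High-Order Integral Dynamics

Let the followers obey
$$\mathfrak D^mx_i[k]=u_i[k]+\delta_i[k]\tag{20}$$
for a fixed $m\ge1$, with arbitrary initial states. For such followers, [4] uses either differences of the relative positions or estimators that exchange their states. Here the followers still use only (1).

**Theorem 4.** *For followers (20), Theorems 1 and 2 remain valid with the same $\sigma_0(\eta)$ and with gains that may also depend on $m$. Consequently, the critical rate is positive if and only if $q<\infty$, and it satisfies (19).*

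*Proof.* Put $v=\mathfrak D^{-m}u$. Then (2) holds with $r=x^*-p-\mathfrak D^{-m}\delta$, where $p$ is a polynomial of degree less than $m$ determined by the initial states. When the leaders rest at the origin, this $r$ ranges over all of $\mathcal S_\sigma$. The map from $y_i$ to $v_i$ is strictly lower triangular, so the proof of Theorem 1 is unchanged.

For Theorem 2, it suffices to make $v[k]$ vanish for $k<m$ and depend only on $y[0],\dots,y[k-m]$ afterwards. Then $u=\mathfrak D^mv$ has the form (1) and produces $v$.

Arrange the multiplications of each epoch in rounds. The first round is Step 1. Each later round performs the next multiplication of every unfinished pack. No input in a round depends on an output of the same round. Leave $m$ times unused before the first round and after each round, and skip the epoch if this schedule does not fit.

There are at most $2\Lambda K^{1/3}+q$ rounds, so the waiting costs $o(K)$ times. This is absorbed by the margin after (17). The error estimates do not depend on which free times are used, so they are unchanged. ∎

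## VI. Conclusions

The $PI^n$-type approach extends from polynomials to infinite series once the gains may vary in time. For identical linear algorithms with noise-free measurements, the admissible decay rate of the coefficients is limited by the degree $q$ of the minimal polynomial of the network. The limit is asymptotic to $\sqrt{\ln q/q}$, regardless of the location of the eigenvalues and the order of the followers.

The exact critical rate for a fixed $q\ge2$ has not been determined. In particular, it is open whether (5) is attained for every $q$, as it is for $q=1$ with single integrators. Nonlinear algorithms and algorithms that differ among followers are not covered by the upper bound.

## Appendix

*Proof of Lemma 2.* For a real polynomial $p(z)=\sum_lp_lz^l$, the entries of $\sum_lp_l\phi_l$ are the Taylor coefficients of $p(1+\sigma z)$. By (3) and Parseval's identity,
$$\pi_k^2=\min_p\frac1{2\pi}\int_0^{2\pi}\big(|p(\mathrm e^{it})|^2+|p(1+\sigma\mathrm e^{it})|^2\big)\,dt,$$
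where $p$ is real and monic of degree $k$.

Let $E=\{|z|\le1\}\cup\{|z-1|\le\sigma\}$. The expression being minimized lies between $\max_E|p|^2/(k+1)$ and $2\max_E|p|^2$. By the Fekete–Szegő theorem [16, Sec. 5.5], the $k$th root of $\min_p\max_E|p|$ over monic polynomials of degree $k$ tends to the logarithmic capacity of $E$. Real polynomials suffice because $E$ is symmetric about the real axis.

It remains to compute this capacity. The two circles meet at $\mathrm e^{\pm i\omega}$. The map $\zeta=(z-\mathrm e^{i\omega})/(z-\mathrm e^{-i\omega})$ sends the exterior of $E$ onto the sector $-(\pi-\omega)/2<\arg\zeta<\omega$, whose opening is $\pi/\nu$.

Hence $\zeta_1=(\mathrm e^{-i\omega}\zeta)^\nu$ maps the exterior onto the lower half-plane and sends $\infty$ to $\mathrm e^{-i\nu\omega}$. The function $(\zeta_1-\mathrm e^{i\nu\omega})/(\zeta_1-\mathrm e^{-i\nu\omega})$ then maps it onto the exterior of the unit disk. Its modulus is asymptotic to $|z|\sin(\nu\omega)/(\nu\sin\omega)$ at infinity. The capacity is therefore $c(\sigma)$. ∎

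*Proof of Lemma 4.* Take $C_0\ge2\|\hat L^{-1}\|$, and define
$$U_{h+1}=0,\qquad U_s=a_s+P_s^{-1}\hat L^{-1}U_{s+1}.$$
Backward induction gives
$$\|U_s\|\le2Z,\qquad\|U_s-a_s\|\le2\|\hat L^{-1}\|Z/P_s.\tag{21}$$
With $t_s=(P_1\cdots P_{s-1})^{-1}$, the recursion also gives
$$U_1=\hat L^{-h}\sum_{s=1}^ht_s\hat L^{h-s}(\hat La_s),\qquad U_{s+1}=P_s(\hat LU_s-\hat La_s).\tag{22}$$

The procedure evaluates (22) with the given data and the inexact multiplication, in three stages.

1. It computes the sum by Horner's rule, using $h-1$ multiplications.
2. It applies the polynomial of degree less than $q$ that is congruent to $\lambda^{-h}$ modulo $\chi$. This uses $q-1$ multiplications and gives $\hat a_1$.
3. It obtains $\hat a_2,\dots,\hat a_h$ from the second formula in (22), using $h-1$ multiplications.

The polynomial in the second stage exists because $\chi(0)\ne0$. Its coefficients are at most $C^h$, since multiplication by $\lambda^{-1}$ modulo $\chi$ is a fixed linear map. As $t_s\le1$ and $\Delta\le1$, all vectors in the first two stages have norm at most $C^hZ$, and $\|\hat a_1-U_1\|\le C^h\Delta Z$.

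In the third stage,
$$\|\hat a_{s+1}-U_{s+1}\|\le P_s\big(\|\hat L\|\,\|\hat a_s-U_s\|+2\Delta Z\big).$$
After enlarging $C$, induction gives
$$\|\hat a_s-U_s\|\le C^h\Delta ZP_1\cdots P_{s-1}.$$
If $C_0\ge C$, the hypothesis makes this at most $Z/P_s$. Together with (21), it proves both bounds once $C_0$ is large enough. ∎
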